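\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Regret with Rolling Window without a Global Gradient Bound in Convex and Strongly Convex Settings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online learner that serves an endless stream is naturally judged by its regret on every window of $T$ consecutive samples. Fang and Klabjan bound this regret by $\cO(\sqrt T)$ for a variant of {\scshape Adam} on strongly convex losses. Their bound, like the known logarithmic ones, scales with the largest gradient of the whole stream, so one old outlier weakens it on every later window. We determine what is attainable when the bound may depend only on recent gradients. For $H$-strongly convex losses the optimal bound is $\Theta(T^{1/3})\,G^2/H$, where $G$ is the Lipschitz constant within the window. If $G$ also covers the $L$ samples before the window, the optimal factor is $\Theta(\log T+\min\{T^{1/3},\sqrt{T/L}\})$. For convex losses we obtain a local $\cO(\sqrt T)$ bound for a variant of {\scshape Adam} that normalizes each gradient by the largest scale seen after it instead of before it. A refinement has regret of the order of the diameter times the sum of the $\lceil\sqrt T\rceil$ largest gradient norms in the window. No symmetric norm of these gradient norms gives a bound that is better by more than a constant factor.
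\end{abstract}

\section{Introduction}

In online learning a model is updated after each sample and is evaluated on the next one. When the stream has no end, performance on samples from long ago says little about the current model. Fang and Klabjan \cite{fk} therefore study regret with rolling window, which compares the learner with the best fixed decision on each block of $T$ consecutive samples. Their main result for convex losses \cite[Theorem 2]{fk} is that {\scshape convgAdam}, a constant-stepsize form of {\scshape AMSGrad} \cite{reddi}, has regret $\cO(\sqrt T)$ on every window. It requires strong convexity, a momentum parameter $\beta_1=\cO(1/\sqrt T)$, and one bound on all the gradients of the infinite stream.

The last requirement works against the purpose of the metric. A stream that runs forever need not have a largest gradient, and if it has one, that gradient may be far larger than anything in the current window. The dependence is real: after a single outlier, {\scshape convgAdam} can have linear regret on an arbitrarily late window of unit gradients (Section \ref{sec:regret}). The best known rate for $H$-strongly convex losses, $\cO((G^2/H)\log T)$ \cite{hs,zyjz}, also involves a global bound $G$.

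We ask for bounds that forget old gradients, as the metric forgets old losses. The difficulty is that a window of small gradients forces the learner to move in response to small gradients. Such a move is expensive when large gradients return, and the learner cannot know whether they will.

For convex losses we resolve this conflict by undoing the move. When a larger gradient arrives, the algorithm returns to a checkpoint and reapplies the intervening gradients with a smaller stepsize. For strongly convex losses we let a learner tuned to small gradients take control only as fast as its gains can pay for its removal. Our contributions are as follows.

\begin{itemize}
\item Our main result concerns $H$-strongly convex losses. Let $G_{p,L}$ be the largest Lipschitz constant among the losses in the window starting at $p$ and the $L$ losses before it. The best factor $c$ for which regret $c\,G_{p,L}^2/H$ can be guaranteed on all windows is
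\[
\Theta\Big(\log T+\min\big\{T^{1/3},\sqrt{T/L}\big\}\Big),
\]
with universal constants, on every compact convex domain (Theorems \ref{thm:sc} and \ref{thm:sclow}). For $L=0$ this improves the rate of \cite{fk} from $\sqrt T$ to $T^{1/3}$ and removes all dependence on the past. For $L=\lceil T/\log^2T\rceil$ it gives the rate of \cite{hs,zyjz} with an unknown local constant in place of a known global one.
\item We give a variant of {\scshape Adam}, called {\scshape rollAdam}, with $\cO(\sqrt T)$ regret on every window for convex losses and all $\beta_1,\beta_2\in[0,1)$ (Theorem \ref{thm:adam}). Gradients before the window enter the bound only with a factor that is exponentially small in $\sqrt T$. The amortized cost per sample is $\cO(d)$.
\item For convex losses we identify the best bound among all symmetric norms of the gradient norms in the window. Up to a constant it is the sum of the $\lceil\sqrt T\rceil$ largest (Theorems \ref{thm:top} and \ref{thm:toplow}).
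\end{itemize}

Section \ref{sec:related} reviews earlier work and Section \ref{sec:regret} defines the problem. Sections \ref{sec:convex} and \ref{sec:sc} treat the convex and the strongly convex setting. The proofs are in the appendix. We do not address the neural network model of \cite{fk}.

\section{Related Work}\label{sec:related}

\textit{\textbf{{\scshape Adam} and its variants:}} {\scshape Adam} \cite{kb} can have linear regret \cite{reddi}, and this is so for every choice of its decay parameters \cite{hm}. {\scshape AMSGrad} \cite{reddi} repairs it by normalizing with the largest second moment seen so far. Alacaoglu et al.\ \cite{ammc} analyze {\scshape AMSGrad} with constant momentum, and we use their summation by parts. Kobayashi \cite{kob} observes that the running maximum is unsuited to changing gradient scales and lets it decay. Our lower bounds use rare large gradients opposed to frequent small ones, as does the counterexample in \cite{reddi}, but they apply to every algorithm.

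\medskip\noindent
\textit{\textbf{Online convex learning:}} Online gradient descent has regret $\cO(\sqrt T)$ for convex losses \cite{zink} and $\cO(\log T)$ for strongly convex losses \cite{hak}. Both rates are optimal \cite{abrt}. When regret is counted from the first sample, an unknown gradient scale costs only a constant factor on a bounded domain \cite{dhs,op}. Van Erven et al.\ \cite{eskk} filter out large gradients in order to bound the regret on the rounds that are not outliers. We count every round of the window.

\medskip\noindent
\textit{\textbf{Adaptive regret:}} Hazan and Seshadhri \cite{hs} bound the regret on all intervals by combining restarted learners in the manner of fixed share \cite{hw}. For strongly convex losses this gives $\cO((G^2/H)\log T)$ on every subinterval of $T$ rounds \cite{hs,zyjz}, and a restart every $T$ rounds extends the bound to all windows. For convex losses there are bounds in terms of the length of the interval \cite{dgs} and of its squared gradient norms \cite{cut}. The latter retain an additive global gradient term and are not comparable with Theorem \ref{thm:top}. Recent algorithms need not know the Lipschitz constant \cite{xie,agg}, but their bounds still depend on gradient scales from outside the interval.

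The closest in aim is the work of Zhang, Bombara and Yang \cite{zby}, who bound discounted regret by discounted gradient norms. There an old gradient is attenuated but never removed. Chains of two-input combiners with small regret to one input are used by Kapralov and Panigrahy \cite{kp} and by Daniely and Mansour \cite{dm} to combine time scales. We use such a chain to combine gradient scales, and its links must be removable at any time. To our knowledge, the rate $T^{1/3}$ and its dependence on $L$ are new.

\section{Regret with Rolling Window}\label{sec:regret}

Let $\X\subset\mathbb R^d$ be compact and convex, with Euclidean diameter $D>0$ and projection $\Pi$. In round $t=1,2,\dots$ the learner chooses $\omega_t\in\X$, suffers $f_t(\omega_t)$, and observes $g_t=\nabla f_t(\omega_t)$. As in \cite{fk}, the window length $T\ge2$ is known. The regret on the window $I_p=\{p,\dots,p+T-1\}$ is
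\[
R_p(T)=\sum_{t\in I_p}f_t(\omega_t)-\min_{u\in\X}\sum_{t\in I_p}f_t(u).
\]
For an integer $L\ge0$, the \emph{look-back}, put
\[
G_{p,L}=\max\big\{\|\nabla f_t(\omega)\|:\ \omega\in\X,\ \max\{1,p-L\}\le t<p+T\big\}.
\]
We seek bounds on $R_p(T)$ that hold for all $p$ at once and involve only local quantities such as $G_{p,L}$. The learner is given no bound on the gradients. Logarithms are natural unless marked otherwise, and $k=\lceil\sqrt T\rceil$ throughout.

No bound of this kind holds for {\scshape convgAdam}. Its step is $\eta m_t/\sqrt{\hat v_t}$, where $m_t$ and $v_t$ are exponential averages of $g_t$ and $g_t^2$, and $\hat v_t=\max_{s\le t}v_s$. Take $\X=[-1,1]$ and linear losses. Give one gradient $M$, and then zeros for as long as desired, at least until $|m_t|\le1$. Then give a window of equal gradients $g\in\{-1,1\}$ with $g\omega_p\ge0$. In this window the iterate moves by at most $\eta T/(M\sqrt{1-\beta_2})$. For large $M$ the regret is therefore at least $T/2$.

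\section{Convex Setting}\label{sec:convex}

We describe one update rule and two ways of choosing its scales.

\subsection{Algorithms}

The rule takes directions $m_t$ and scales $\lambda_t$. Each scale is $0$, $\infty$ or an integer power of two, and $\|m_t\|\le\lambda_t$. Set $\lambda_0=\infty$, choose any $\omega_1\in\X$, and use the conventions $0/0=0$ and $m/\infty=0$. The \emph{rollback update} with stepsize $\eta>0$ is
\begin{equation}\label{eq:roll}
a(t)=\max\{s<t:\lambda_s\ge\lambda_t\},\qquad
\omega_{t+1}=\Pi\bigg(\omega_{a(t)+1}-\frac{\eta}{\lambda_t}\sum_{s=a(t)+1}^{t}m_s\bigg).
\end{equation}
If the scale does not increase, then $a(t)=t-1$ and this is an ordinary projected step. If it increases, the steps taken at smaller scales since round $a(t)$ are cancelled and taken again at the new scale.

Without the projection, \eqref{eq:roll} and {\scshape convgAdam} read, respectively,
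\[
\omega_{t+1}=\omega_1-\eta\sum_{s\le t}\frac{m_s}{\max_{s\le r\le t}\lambda_r}
\qquad\text{and}\qquad
\omega_{t+1}=\omega_1-\eta\sum_{s\le t}\frac{m_s}{\max_{r\le s}\sqrt{v_r}}.
\]
In the second formula a large gradient damps everything after it. In the first it damps everything before it.

Algorithm \ref{alg:adam} applies the rule in each coordinate of the box $[-D_\infty/2,D_\infty/2]^d$, which is the domain of \cite{fk}. Here $\odot$ is the element-wise product, $\lceil x\rceil_2$ is the least integer power of two that is at least $x>0$, and $\lceil0\rceil_2=0$.

\begin{algorithm}[H]
\caption{{\scshape rollAdam}}\label{alg:adam}
\begin{algorithmic}[1]
\State Parameters $\eta>0$ and $\beta_1,\beta_2\in[0,1)$; set $m_0=v_0=0$
\For{$t=1,2,\dots$}
\State $m_t=\beta_1m_{t-1}+(1-\beta_1)g_t$
\State $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t\odot g_t$
\For{$i=1,\dots,d$}
\State $\lambda_{t,i}=\big\lceil\max\{|m_{t,i}|,\sqrt{v_{t,i}}\}\big\rceil_2$
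\State compute $\omega_{t+1,i}$ by \eqref{eq:roll} on $[-D_\infty/2,D_\infty/2]$ from $(m_{s,i},\lambda_{s,i})_{s\le t}$
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

In {\scshape rollAdam} an isolated outlier causes a full rollback. Algorithm \ref{alg:gd}, which works on any $\X$, changes the scale more reluctantly. Each level $j\in\mathbb Z$ has a counter, which is raised by gradients of norm at most $2^j/k$ and lowered by larger ones. A level changes state only when its counter reaches an end of $[0,1]$. Only finitely many levels are on at any time; see Appendix A.1.

\begin{algorithm}[H]
\caption{{\scshape rollGd}}\label{alg:gd}
\begin{algorithmic}[1]
\State Every level $j\in\mathbb Z$ is off, and $c_{0,j}=0$
\For{$t=1,2,\dots$}
\For{each level $j$}
\State $\sigma=1$ if $k\|g_t\|\le2^j$, and $\sigma=-1$ otherwise
\State $c_{t,j}=c_{t-1,j}+\sigma\|g_t\|/2^j$, truncated to $[0,1]$
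\State switch $j$ on if $c_{t,j}=1$, and off if $c_{t,j}=0$
\EndFor
\State $\lambda_t=\min\{2^j:j\text{ is on}\}$, or $\lambda_t=\infty$ if no level is on
\State compute $\omega_{t+1}$ by \eqref{eq:roll} with $m_s=g_s$ and $\eta=D$
\EndFor
\end{algorithmic}
\end{algorithm}

Every level with $2^j<\|g_t\|$ is off after round $t$, so $\|g_t\|\le\lambda_t$ as required.

\subsection{Analyses}

\subsubsection*{Assumption 1:}
Each $f_t$ is convex and continuously differentiable on a neighborhood of $\X$.

\medskip
We begin with the counterpart of \cite[Theorem 2]{fk}.

\begin{theorem}\label{thm:adam}
Let Assumption 1 hold on $\X=[-D_\infty/2,D_\infty/2]^d$. Put $\beta=\max\{\beta_1,\sqrt{\beta_2}\}$ and
\[
\Gamma_{p,i}=\max_{t\in I_p}|g_{t,i}|+\beta^{k}\max\{|m_{p-1,i}|,\sqrt{v_{p-1,i}}\}.
\]
For every $p$, {\scshape rollAdam} satisfies
\[
R_p(T)\le\bigg(\frac{2D_\infty^2}{\eta}+kD_\infty+\frac{8(\eta T+D_\infty)}{1-\beta_1}\bigg)\sum_{i=1}^d\Gamma_{p,i}.
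\]
For $\eta=\eta_1/\sqrt T$ with a constant $\eta_1>0$, the first factor is $\cO(\sqrt T)$.
\end{theorem}

Appendix B contains the proof. Its main step is that the projection inequality for one rollback has a negative term, and this term pays for the comparator term of all the steps that were cancelled. Under a global bound $\|g_t\|_\infty\le G_\infty$ we have $\Gamma_{p,i}\le2G_\infty$, which gives the rate of \cite{fk} without strong convexity and without conditions on $\beta_1$ and $\beta_2$. For $\beta_1=\beta_2=0$ the bound does not involve the past at all.

Theorem \ref{thm:adam} charges the largest gradient of the window about $\sqrt T$ times. The next theorem charges it a constant number of times.

\begin{theorem}\label{thm:top}
Let Assumption 1 hold, and let $N_p$ be the sum of the $k$ largest of the numbers $\|g_t\|$, $t\in I_p$. For every $p$, {\scshape rollGd} satisfies $R_p(T)\le43DN_p$.
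\end{theorem}

The proof, in Appendix C, shows that gradients of any one dyadic size cause only $\cO(k)$ rollbacks in a window. The quantity $N_p$ cannot be improved in the following sense. Call a norm on $\mathbb R^T$ \emph{symmetric} if it is invariant under permutations and sign changes of the coordinates.

\begin{theorem}\label{thm:toplow}
Let $\Phi$ be a symmetric norm on $\mathbb R^T$. Suppose that some algorithm on $\X$ guarantees
\[
R_p(T)\le D\,\Phi\big(\|g_p\|,\dots,\|g_{p+T-1}\|\big)
\]
for all $p$ and all streams of linear losses. Then, for every $z\in[0,\infty)^T$, $\Phi(z)$ is at least one quarter of the sum of the $k$ largest entries of $z$.
\end{theorem}

This is proved in Appendix E.

\section{Strongly Convex Setting}\label{sec:sc}

We now return to the strong convexity assumed in \cite[Theorem 2]{fk}. A simple way to forget is to restart gradient descent every $b$ rounds. This gives a bound of order $(b+(T/b)\log b)\,G_{p,0}^2/H$, and no choice of $b$ brings the factor below order $\sqrt T$. To reach $T^{1/3}$ we keep the learners for large gradients running while those for small gradients come and go.

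\subsection{Algorithms}

Given $T$ and $L$, define
\begin{equation}\label{eq:kappa}
\kappa=\min\{n\in\mathbb Z_{\ge1}:n^2(L+n)\ge T\},\qquad W=L+\kappa.
\end{equation}
Then $\kappa\le T$ and $\kappa=\Theta(1+\min\{T^{1/3},\sqrt{T/L}\})$, where $\sqrt{T/0}=\infty$. The algorithm works with the usual quadratic surrogates
\[
\ell_t(x)=\ip{g_t}{x-\omega_t}+\tfrac H2\|x-\omega_t\|^2.
\]
For $j\ge0$ put $M_j=2^jHD$, and let $\nu_t$ be the least $j\ge0$ with $\|g_t\|+HD\le M_j$. Thus $\|\nabla\ell_t\|\le M_j$ on $\X$ whenever $j\ge\nu_t$.

Level $j$ runs a base learner $\mathcal B(M_j)$. The learner $\mathcal B(M)$ is the method of \cite{hs} with a cyclic pool and fixed share \cite{hw}. It holds $T$ points $x^1,\dots,x^T\in\X$ with weights $w^i$, initially $1/T$, and predicts $\sum_iw^ix^i$. Each point follows projected gradient descent with stepsizes $1/H,1/(2H),\dots$. For point $i$ this sequence of stepsizes starts again in every round congruent to $i$ modulo $T$. After a loss $\ell$, the weights are updated by
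\begin{equation}\label{eq:share}
\tilde w^i=\frac{w^i\exp(-H\ell(x^i)/M^2)}{\sum_{l}w^l\exp(-H\ell(x^l)/M^2)},
\qquad w^i\leftarrow\Big(1-\frac1T\Big)\tilde w^i+\frac1{T^2}.
\end{equation}

Each level mixes its base prediction, with a weight $\pi$, into the output of the level above. The weight is updated through the increasing bijection
\[
\theta(\pi)=\kappa\pi+2\log\frac{\pi}{1-\pi}
\]
from $(0,1)$ to $\mathbb R$. This is mirror descent with a regularizer that has an entropic and a quadratic part. The entropic part lets the curvature of the loss absorb the cost of updating. The quadratic part ensures that a level has gained about $\kappa\pi^2M_j^2/(2H)$ over the level above by the time it has weight $\pi$.

In Algorithm \ref{alg:chain}, the maximum of an empty set is $0$, and no level is active before round $1$.

\begin{algorithm}[H]
\caption{{\scshape chainGd}}\label{alg:chain}
\begin{algorithmic}[1]
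\State Parameters $T,L,H,D$ and a point $\omega_0\in\X$
\For{$t=1,2,\dots$}
\State $b_t=\max\{\nu_s:\max\{1,t-W\}\le s<t\}$ and $h_t=\max\{\nu_s:1\le s<t\}$
\State the levels $b_t,\dots,h_t$ are \emph{active}; every other level has $\pi_{t,j}=0$
\State each newly active level $j$ starts a fresh $\mathcal B(M_j)$ and sets $\pi_{t,j}=1/T$
\State $z_{t,h_t+1}=\omega_0$
\For{$j=h_t,\dots,0$}
\State $x_{t,j}$ is the prediction of $\mathcal B(M_j)$ if $j$ is active, and $\omega_0$ otherwise
\State $z_{t,j}=(1-\pi_{t,j})z_{t,j+1}+\pi_{t,j}x_{t,j}$
\EndFor
\State play $\omega_t=z_{t,0}$ and observe $g_t$
\State \emph{discard} each active level $j<\nu_t$
\For{each active level $j\ge\nu_t$}
\State pass $\ell_t$ to $\mathcal B(M_j)$
\State $\delta=(H/M_j^2)\big(\ell_t(x_{t,j})-\ell_t(z_{t,j+1})\big)$
\State $\pi_{t+1,j}=\theta^{-1}(\theta(\pi_{t,j})-\delta)$, truncated to $[1/T,1-1/T]$
\EndFor
\EndFor
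\end{algorithmic}
\end{algorithm}

A discarded level is inactive for at least the next $W$ rounds. An active level that is not discarded stays active.

\subsection{Analyses}

\subsubsection*{Assumption 2:}
Assumption 1 holds, and for a known $H>0$, all $t$ and all $u,\omega\in\X$,
\[
f_t(u)\ge f_t(\omega)+\ip{\nabla f_t(\omega)}{u-\omega}+\tfrac H2\|u-\omega\|^2.
\]

The next two theorems are the main result.

\begin{theorem}\label{thm:sc}
Let Assumption 2 hold, let $L\ge0$, and let $\kappa$ be given by \eqref{eq:kappa}. For every $p$, {\scshape chainGd} satisfies
\[
R_p(T)\le504\,(\kappa+\log T)\,\frac{G_{p,L}^2}{H}.
\]
\end{theorem}

The proof is in Appendix D. In units of $G_{p,L}^2/H$, waiting for the right level and giving it weight costs $\cO(\kappa+\log T)$. Discarding a lower level $j$ costs only $\cO(4^{-j}/\kappa)$ once its earlier gains are counted, and this happens at most $1+T/W$ times in a window. The choice \eqref{eq:kappa} balances the two costs. Levels tuned to still larger gradients do not enter the bound.

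\begin{theorem}\label{thm:sclow}
Fix $\X$, $H$, $T$ and $L$. Suppose that some algorithm guarantees $R_p(T)\le c\,G_{p,L}^2/H$ for all $p$ and all streams that satisfy Assumption 2. Then
\[
c\ge\frac{\kappa+\log T}{68}.
\]
\end{theorem}

Appendix E proves this with losses of the form $\frac H2\|\omega-y_t\|^2$. The two theorems show that the optimal factor is of order $T^{1/3}$ for $L\le T^{1/3}$, of order $\sqrt{T/L}$ for $T^{1/3}\le L\le T/\log^2T$, and of order $\log T$ beyond. In particular, logarithmic regret requires a look-back of order at least $T/\log^2T$.

\section{Appendix}

\subsection*{A\quad Extensions}

\subsubsection*{A.1\quad Implementation}

Update \eqref{eq:roll} can be computed with a stack of triples $(\lambda_s,\omega_{s+1},\sum_{r\le s}m_r)$, which starts with the triple for $s=0$. In round $t$, remove the entries with scale below $\lambda_t$. The top entry then belongs to $a(t)$. Compute $\omega_{t+1}$ and push the new triple, replacing the top entry if the scales are equal. The stack has at most one entry per scale, and each entry is removed at most once. Hence {\scshape rollAdam} takes amortized time $\cO(d)$ per round.

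In {\scshape rollGd}, a level with $2^j$ below the smallest nonzero gradient norm so far is off and has counter $0$. A level with $2^j>k\sum_{s\le t}\|g_s\|$ is off and has counter $2^{-j}\sum_{s\le t}\|g_s\|$. Only the finitely many levels in between need to be stored.

{\scshape chainGd} evaluates one gradient of $f_t$ per round, and each of its at most $1+h_t$ active levels makes $T$ projected steps. The analysis uses the base learner only through Lemma \ref{lem:base}. The algorithm of \cite{zyjz} makes $\cO(\log T)$ steps per round and has regret $\cO((M^2/H)\log^2T)$ on every subinterval of $T$ rounds, for $H$-strongly convex losses with gradients bounded by $M$. Restarted every $T$ rounds, it can replace $\mathcal B(M)$. This changes $\log T$ to $\cO(\log^2T)$ in Theorem \ref{thm:sc}, which keeps the optimal order for $L\le T/\log^4T$.

\subsubsection*{A.2\quad Randomized Algorithms}

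We prove Theorems \ref{thm:toplow} and \ref{thm:sclow} for deterministic algorithms that may see all of $f_1,\dots,f_{t-1}$ before round $t$. They extend to randomized algorithms whose guarantee holds in expectation on each fixed stream. Indeed, playing $\mathbb E[\omega_t]$ is a deterministic algorithm of this kind, and by Jensen's inequality it has the same guarantee.

\subsection*{B\quad Regret with Rolling Window Analysis of {\scshape rollAdam}}

The two lemmas hold for \eqref{eq:roll} with any directions and scales as in Section 4.1.

\begin{lem}\label{lem:move}
For every $t$, $\|\omega_{t+1}-\omega_t\|\le2\eta(t-a(t))$. If $\lambda_t\le\lambda_{t-1}$, then $\|\omega_{t+1}-\omega_t\|\le\eta\|m_t\|/\lambda_t$.
\end{lem}

\begin{proof}
For $a(b)<s\le b$ we have $\|m_s\|\le\lambda_s\le\lambda_b$. Since $\Pi$ is nonexpansive,
\[
\|\omega_{b+1}-\omega_{a(b)+1}\|\le\eta(b-a(b)).
\]
If $a(t)<b\le t$, then $\lambda_b\le\lambda_{a(t)}$ and so $a(b)\ge a(t)$. The sequence $b,a(b),a(a(b)),\dots$ therefore reaches $a(t)$. Summing along it gives $\|\omega_{b+1}-\omega_{a(t)+1}\|\le\eta(b-a(t))$ for $a(t)\le b\le t$. Taking $b=t$ and $b=t-1$ proves the first claim. For the second, note that $a(t)=t-1$.
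\end{proof}

\begin{lem}\label{lem:roll}
If $\lambda_t\le\Lambda<\infty$ for $r\le t\le q$, then for every $u\in\X$,
\[
\sum_{t=r}^q\ip{m_t}{\omega_t-u}\le\frac{\Lambda D^2}{\eta}+2\Lambda D+\sum_{t=r}^q\|m_t\|\,\|\omega_{t+1}-\omega_t\|.
\]
\end{lem}

\begin{proof}
We use a nested form of the be-the-leader induction \cite{kv}. We claim that if $a\le b$, $0\le\mu<\infty$, and $\lambda_s\le\mu\le\lambda_a$ for all $s\in(a,b]$, then
\begin{equation}\label{eq:btl}
\sum_{s=a+1}^b\ip{m_s}{\omega_{s+1}-u}\le\frac{\mu}{2\eta}\|\omega_{a+1}-u\|^2\qquad\text{for all }u\in\X.
\end{equation}
The proof is by induction on $b-a$, and the case $a=b$ is trivial. We may take $\mu=\max_{a<s\le b}\lambda_s$. If $\mu=0$, all the $m_s$ vanish. Otherwise let $t_1<\dots<t_n$ be the rounds of $(a,b]$ with scale $\mu$. Put $t_0=a$, $y_i=\omega_{t_i+1}$ and $S_i=\sum_{s=t_{i-1}+1}^{t_i}m_s$.

Since $a(t_i)=t_{i-1}$, we have $y_i=\Pi(y_{i-1}-\eta S_i/\mu)$. The optimality condition of the projection gives
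\[
\ip{S_i}{y_i-u}\le\frac{\mu}{2\eta}\big(\|y_{i-1}-u\|^2-\|y_i-u\|^2-\|y_{i-1}-y_i\|^2\big).
\]
The induction hypothesis on $(t_{i-1},t_i-1]$, with comparator $y_i$, gives
\[
\sum_{s=t_{i-1}+1}^{t_i}\ip{m_s}{\omega_{s+1}-y_i}\le\frac{\mu}{2\eta}\|y_{i-1}-y_i\|^2,
\]
because the term $s=t_i$ is zero. Add the two inequalities and sum over $i$. The rounds in $(a,t_n]$ then contribute at most $\frac{\mu}{2\eta}(\|y_0-u\|^2-\|y_n-u\|^2)$ to \eqref{eq:btl}. By the induction hypothesis, the rounds in $(t_n,b]$ contribute at most $\frac{\mu}{2\eta}\|y_n-u\|^2$. This proves \eqref{eq:btl}.

Call $t\in[r,q]$ a record if $\lambda_t>\lambda_s$ for all $s\in[r,t)$. Round $r$ is a record. The records have distinct scales, so these scales sum to at most $2\Lambda$. A record $t$ contributes at most $\lambda_tD$ to $\sum_{s=r}^q\ip{m_s}{\omega_{s+1}-u}$. By \eqref{eq:btl}, the rounds of $[r,q]$ after $t$ and before the next record contribute at most $\lambda_tD^2/(2\eta)$. The whole sum is therefore at most $2\Lambda D+\Lambda D^2/\eta$. Adding $\sum_s\ip{m_s}{\omega_s-\omega_{s+1}}$ proves the lemma.
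\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:adam}}
\begin{proof}
By convexity it suffices to bound $\sum_{t\in I_p}g_{t,i}(\omega_{t,i}-u_i)$ for each $i$ and each $u\in\X$. Fix $i$, drop it from the notation, and write $\Gamma=\Gamma_{p,i}$, $r=p+k$ and $q=p+T-1$. The first $k$ rounds of the window contribute at most $kD_\infty\Gamma$. For $r-1\le t\le q$, unrolling the two averages back to round $p-1$ gives $|m_t|\le\Gamma$ and $\sqrt{v_t}\le\Gamma$. Hence $\lambda_t\le2\Gamma$.

Consider the rounds of $[r,q]$ with a given scale $2^j$. In the first of them the iterate moves by at most $D_\infty$. For each later one, $a(t)$ is at least the preceding such round. By Lemma \ref{lem:move}, the total movement in these rounds is at most $D_\infty+2\eta T$. Summing over $2^j\le2\Gamma$ gives
\[
V:=\sum_{t=r}^q|m_t|\,|\omega_{t+1}-\omega_t|\le4\Gamma(D_\infty+2\eta T).
\]
Let $\gamma=\beta_1/(1-\beta_1)$, so that $g_t=m_t+\gamma(m_t-m_{t-1})$. Summation by parts, as in \cite{ammc}, gives
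\[
\sum_{t=r}^q(m_t-m_{t-1})(\omega_t-u)
=m_q(\omega_{q+1}-u)-m_{r-1}(\omega_r-u)+\sum_{t=r}^qm_t(\omega_t-\omega_{t+1}),
\]
which is at most $2\Gamma D_\infty+V$. Lemma \ref{lem:roll} with $\Lambda=2\Gamma$ now yields
\[
\sum_{t=r}^qg_t(\omega_t-u)\le\frac{2\Gamma D_\infty^2}{\eta}+(4+2\gamma)\Gamma D_\infty+(1+\gamma)V.
\]
The theorem follows from $4+2\gamma\le4(1+\gamma)$ and $1+\gamma=1/(1-\beta_1)$.
\end{proof}

\subsection*{C\quad Regret with Rolling Window Analysis of {\scshape rollGd}}

Fix a window $I_p$. Write $\rho_t=\|g_t\|$ and $w_t=\|\omega_{t+1}-\omega_t\|/D\le1$. For $i\in\mathbb Z$ let $C_i=\{t\in I_p:2^{i-1}<\rho_t\le2^i\}$.

\begin{lem}\label{lem:class}
For every $i$, $\sum_{t\in C_i}w_t\le8k$.
\end{lem}

\begin{proof}
Let $U_j=\sum_{t\in I_p:\,k\rho_t\le2^j}\rho_t/2^j$. This bounds the total rise of counter $j$ in the window. Summing a geometric series for each $t$ gives $\sum_jU_j\le2T/k\le2k$. The total fall of counter $j$ in the window is at most $1+U_j$. Level $j$ also passes from on to off at most $1+U_j$ times, because its counter climbs from $0$ to $1$ between two such events. Let $A=\{j\in\mathbb Z:i\le j<i+\log_2k\}$, so $|A|\le k$. We divide $C_i$ into three parts.

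(a) $\lambda_t\le\lambda_{t-1}$ and $\lambda_t\ge k\rho_t$. Lemma \ref{lem:move} gives $w_t\le1/k$. These rounds contribute at most $T/k\le k$.

(b) $\lambda_t\le\lambda_{t-1}$ and $\lambda_t=2^j<k\rho_t$. Since $\lambda_t\ge\rho_t$, we have $j\in A$. Level $j$ is on after round $t$, so $c_{t,j}>0$ and the counter fell by exactly $\rho_t/2^j$. By Lemma \ref{lem:move} this fall is at least $w_t$. These rounds contribute at most $\sum_{j\in A}(1+U_j)\le3k$.

(c) $\lambda_t>\lambda_{t-1}$. Then $\lambda_{t-1}=2^j$ for a level $j$ that passes from on to off in round $t$. Its counter fell, so $2^j<k\rho_t$, and hence $j\in A$ or $j<i$. The first round of $C_i$ sets all counters with $j<i$ to zero. After that round, such a level passes from on to off at most $U_j$ times in the window. The number of rounds of this type is thus at most $1+|A|+\sum_jU_j\le4k$.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:top}}
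\begin{proof}
Write $N=N_p$. By convexity it suffices to bound $\sum_{t\in I_p}\ip{g_t}{\omega_t-u}$, and we may assume $N>0$. Fewer than $k$ rounds of the window have $\rho_t>N/k$, so their norms sum to at most $N$. Every other round with $\rho_t>0$ lies in some $C_i$ with $2^i<2N/k$. Lemma \ref{lem:class} gives
\begin{equation}\label{eq:stab}
\sum_{t\in I_p}\rho_tw_t\le N+\frac{4N}{k}\cdot8k=33N.
\end{equation}

Choose $\Lambda=2^J$ with $N<\Lambda\le2N$. The rounds that push counter $J$ down have $\rho_t>N/k$. Their pushes therefore total at most $N/\Lambda<1$ in the window. Let $r$ be the first round of $I_p$ with $c_{r,J}=1$, and let $r=p+T$ if there is none.

In the rounds $p\le t<r$ the counter is never truncated from above, so the upward pushes total at most $1+N/\Lambda$. Hence $\sum_{p\le t<r}\rho_t\le\Lambda+2N\le4N$, and these rounds contribute at most $4DN$.

From round $r$ to the end of the window the counter stays positive. Level $J$ is then on, and $\lambda_t\le\Lambda$. By Lemma \ref{lem:roll} with $\eta=D$ and by \eqref{eq:stab}, these rounds contribute at most $3\Lambda D+33DN\le39DN$.
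\end{proof}

\subsection*{D\quad Regret with Rolling Window Analysis of {\scshape chainGd}}

The first lemma is the standard analysis of \cite{hs,hw}, included for completeness.

\begin{lem}\label{lem:base}
Suppose that all the surrogates passed to $\mathcal B(M)$ have gradients of norm at most $M$ on $\X$. Then its regret on any interval of at most $T$ rounds is at most $(3+5\log T)M^2/(2H)$.
\end{lem}

\begin{proof}
Let $\alpha=H/M^2$. Since $\nabla^2\ell=HI\succeq\alpha\nabla\ell\,\nabla\ell^{\top}$ on $\X$, the function $\exp(-\alpha\ell)$ is concave there. By \eqref{eq:share}, the prediction $x$ therefore satisfies $\alpha(\ell(x)-\ell(x^i))\le\log(\tilde w^i/w^i)$ for every $i$. Each weight is at least $T^{-2}$, and the next weight is at least $(1-1/T)\tilde w^i$. Summing over the interval gives
\[
\alpha\sum\big(\ell(x)-\ell(x^i)\big)\le2\log T+(T-1)\log\frac{T}{T-1}\le2\log T+1.
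\]
Take the point $i$ whose stepsizes restart in the first round of the interval. By \cite[Theorem 1]{hak}, projected gradient descent with stepsizes $1/(Hs)$ has regret at most $(1+\log T)M^2/(2H)$ over at most $T$ such losses, from any starting point. Add the two bounds.
\end{proof}

Define
\[
P(\pi)=\frac{\kappa\pi^2}{2}+2\log\frac1{1-\pi},\qquad Q(\pi)=P(1-\pi),\qquad B=\frac\kappa2+2\log T.
\]
The function $P$ is increasing, $P(0)=0$, and $P\le B$ on $[0,1-1/T]$. Since $\kappa\le T$ and $T\ge2$,
\begin{equation}\label{eq:small}
P(1/T)\le\frac1{2T}+\frac{4\log2}{T}\le\frac4T.
\end{equation}

\begin{lem}\label{lem:link}
If level $j$ is active in round $t$ and $\nu_t\le j$, then
\begin{align}
\ell_t(z_{t,j})-\ell_t(z_{t,j+1})&\le\frac{M_j^2}{H}\Big(P(\pi_{t,j})-P(\pi_{t+1,j})+\frac4T\Big),\label{eq:parent}\\
\ell_t(z_{t,j})-\ell_t(x_{t,j})&\le\frac{M_j^2}{H}\Big(Q(\pi_{t,j})-Q(\pi_{t+1,j})+\frac4T\Big).\label{eq:child}
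\end{align}
\end{lem}

\begin{proof}
Write $M=M_j$, $x=x_{t,j}$, $y=z_{t,j+1}$, $z=z_{t,j}$ and $\pi=\pi_{t,j}$. The number $\delta$ in Algorithm \ref{alg:chain} satisfies $|\delta|\le H\|x-y\|/M\le1$. As $\ell_t$ is quadratic with Hessian $HI$,
\begin{equation}\label{eq:mix}
\frac{H}{M^2}\big(\ell_t(z)-\ell_t(y)\big)
=\pi\delta-\frac{\pi(1-\pi)}2\,\frac{H^2\|x-y\|^2}{M^2}
\le\pi\delta-\frac{\pi(1-\pi)}2\,\delta^2.
\end{equation}

Let $\pi(s)=\theta^{-1}(\theta(\pi)-s)$ and $F(s)=P(\pi(s))$. We have $\theta'(v)=\kappa+2/(v(1-v))$ and $P'(v)=v\theta'(v)$. Hence
\[
F'(s)=-\pi(s),\qquad F''(s)=\frac1{\theta'(\pi(s))}\le\frac{\pi(s)(1-\pi(s))}{2}.
\]
Both terms of $\theta$ are increasing, so for $|s|\le1$ the log-odds of $\pi(s)$ and $\pi$ differ by at most $1/2$. The function $\log(v(1-v))$ is $1$-Lipschitz in the log-odds of $v$. Thus $F''(s)\le\frac{\sqrt e}{2}\pi(1-\pi)\le\pi(1-\pi)$ for $|s|\le1$. With $\tilde\pi=\pi(\delta)$, Taylor's theorem and \eqref{eq:mix} give
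\[
\frac{H}{M^2}\big(\ell_t(z)-\ell_t(y)\big)\le P(\pi)-P(\tilde\pi).
\]
Subtract $\delta=\theta(\pi)-\theta(\tilde\pi)$ from both sides and use the identity $Q=P-\theta+\kappa/2$. This gives
\[
\frac{H}{M^2}\big(\ell_t(z)-\ell_t(x)\big)\le Q(\pi)-Q(\tilde\pi).
\]
Truncating $\tilde\pi$ to $[1/T,1-1/T]$ increases each of $P$ and $Q$ by at most $P(1/T)$. Now apply \eqref{eq:small}.
\end{proof}

The next lemma accounts for the discarded levels.

\begin{lem}\label{lem:chain}
Let $E$ be an interval of at most $T$ rounds. Suppose that level $i$ is active and $\nu_t\le i$ in every round $t\in E$. Then for all $u\in\X$,
\[
\sum_{t\in E}\big(\ell_t(\omega_t)-\ell_t(u)\big)\le9(\kappa+\log T)\frac{M_i^2}{H}.
\]
\end{lem}

\begin{proof}
A single copy of $\mathcal B(M_i)$ runs throughout $E$. Summing \eqref{eq:child} and using Lemma \ref{lem:base} gives
\begin{equation}\label{eq:top}
\sum_{t\in E}\big(\ell_t(z_{t,i})-\ell_t(u)\big)\le\frac{M_i^2}{H}\Big(B+4+\frac{3+5\log T}{2}\Big).
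\end{equation}

Fix $j<i$, and let $\chi_{t,j}$ be the indicator that $j$ is discarded in round $t$. We claim that for every $t\in E$,
\begin{equation}\label{eq:lower}
\ell_t(z_{t,j})-\ell_t(z_{t,j+1})\le\frac{M_j^2}{H}\Big(P(\pi_{t,j})-P(\pi_{t+1,j})+\frac4T\Big)+\chi_{t,j}\,\frac{4^{-j}M_i^2}{2\kappa H}.
\end{equation}
If $j$ is inactive, the left side is zero, $\pi_{t,j}=0$ and $\pi_{t+1,j}\in\{0,1/T\}$, so \eqref{eq:small} applies. If $j$ is active and not discarded, the claim is \eqref{eq:parent}. If $j$ is discarded, then $\pi_{t+1,j}=0$. In that case, since $\ell_t$ is $M_i$-Lipschitz, the left side is at most
\[
M_iD\pi_{t,j}\le\frac{M_j^2}{H}\,\frac{\kappa\pi_{t,j}^2}{2}+\frac{HD^2M_i^2}{2\kappa M_j^2}
\le\frac{M_j^2}{H}P(\pi_{t,j})+\frac{4^{-j}M_i^2}{2\kappa H}.
\]
This proves \eqref{eq:lower}.

Two rounds in which $j$ is discarded are more than $W$ apart. By \eqref{eq:kappa}, $\sum_{t\in E}\chi_{t,j}\le1+T/W\le1+\kappa^2$. Summing \eqref{eq:lower} over $E$ therefore gives at most
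\[
\frac{M_j^2}{H}(B+4)+\frac{4^{-j}(\kappa+1)M_i^2}{2H}.
\]
Add these bounds for $j=0,\dots,i-1$ to \eqref{eq:top}, and recall that $\omega_t=z_{t,0}$. Since $\sum_{j\le i}M_j^2\le\frac43M_i^2$ and $\sum_{j\ge0}4^{-j}=\frac43$, the total is at most $M_i^2/H$ times
\[
\frac43(B+4)+\frac{3+5\log T}2+\frac23(\kappa+1)
=\frac43\kappa+\frac{31}6\log T+\frac{15}2\le9(\kappa+\log T).\qedhere
\]
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:sc}}
\begin{proof}
By Assumption 2, for every $t$ and $u\in\X$,
\begin{equation}\label{eq:one}
f_t(\omega_t)-f_t(u)\le\ell_t(\omega_t)-\ell_t(u)\le\frac{\|g_t\|^2}{2H}.
\end{equation}
The gradients of $f_t$ at two points of $\X$ at distance $D$ differ by at least $HD$, so $HD\le2G_{p,L}$. Let $J$ be the largest $\nu_t$ over $\max\{1,p-L\}\le t<p+T$. Then $M_J\le2(G_{p,L}+HD)\le6G_{p,L}$.

By \eqref{eq:one}, the first $\kappa$ rounds of the window contribute at most $\kappa M_J^2/(2H)$. In each later round $t$ of the window we have $t-W\ge p-L$, and hence $b_t\le J$. So the level $i_t=\min\{J,h_t\}$ is active. As $i_t$ is nondecreasing, these later rounds split into possibly empty intervals $E_0,\dots,E_J$, with $i_t=i$ on $E_i$.

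Call $t\in E_i$ exceptional if $\nu_t>i$. Then $i_{t+1}\ge\nu_t>i$, so $t$ is the last round of $E_i$, and every later exceptional round has a larger value of $\nu$. By \eqref{eq:one}, the exceptional rounds contribute at most $\sum_{j\le J}M_j^2/(2H)\le\frac23M_J^2/H$. Lemma \ref{lem:chain} applies to what remains of each $E_i$. Summing over $i\le J$ gives
\[
R_p(T)\le\Big(\frac\kappa2+\frac23+12(\kappa+\log T)\Big)\frac{M_J^2}{H}
\le14(\kappa+\log T)\,\frac{36\,G_{p,L}^2}{H}.\qedhere
\]
\end{proof}

\subsection*{E\quad Lower Bounds}

Choose two points of $\X$ at distance $D$. After a translation they are $\pm(D/2)\xi$ for a unit vector $\xi$. The algorithm is deterministic (Appendix A.2), so we may choose $f_t$ as a function of $\omega_t$, and the result is a fixed stream.

\subsubsection*{Proof of Theorem \ref{thm:toplow}}
\begin{proof}
By convexity and sign invariance, $\Phi$ is nondecreasing in each coordinate on $[0,\infty)^T$. Let $\varphi(m)$ be its value on a vector with $m$ ones and zeros elsewhere, and let $n=\lfloor\sqrt T\rfloor$. We first show that $\varphi(n)\ge n/2$.

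Suppose not, and choose $\varepsilon>0$ with $\varphi(n)+\varepsilon\varphi(T)<n/2-\varepsilon T$. If $\ip{\omega_t}{\xi}\le0$, give the loss $-\varepsilon\ip{\omega}{\xi}$. Otherwise give the loss $\ip{\omega}{\xi}$, and call the round a spike. After $n$ spikes, give zero losses.

The first kind of loss cannot occur $n$ times in a row. If it did, we could follow these $n$ rounds by zero losses. The window that starts with them would have regret at least $\varepsilon nD/2>D\varepsilon\varphi(n)$ against $(D/2)\xi$, contrary to the guarantee. Hence the $n$ spikes occur in the first $n^2\le T$ rounds. Against $-(D/2)\xi$, each spike contributes at least $D/2$ and each other round at least $-\varepsilon D$. Therefore
\[
R_1(T)\ge D(n/2-\varepsilon T)>D\big(\varphi(n)+\varepsilon\varphi(T)\big)\ge D\,\Phi\big(\|g_1\|,\dots,\|g_T\|\big),
\]
a contradiction.

Now let $z\in[0,\infty)^T$, and let $Z_m$ be the sum of its $m$ largest entries. Set all but the $n$ largest entries to zero, and average over the permutations of those $n$ entries. Neither step increases $\Phi$, so $\Phi(z)\ge\varphi(n)Z_n/n\ge Z_n/2$. Finally, $Z_n\ge(n/k)Z_k\ge Z_k/2$.
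\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:sclow}}
\begin{proof}
The guarantee is invariant under rescaling of the domain and of the losses, so we may take $H=1$ and $D=2$. We use the losses $f^y(\omega)=\frac12\|\omega-y\xi\|^2$. For $|y|\le1$ we have $y\xi\in\X$, so $\|\nabla f^y\|\le2$ on $\X$.

\emph{The logarithmic term.} This part is classical; compare \cite{abrt}. Draw $\bar y$ uniformly from $[-1,1]$. Given $\bar y$, draw independent $y_t\in\{-1,1\}$ with mean $\bar y$, and let $f_t=f^{y_t}$. The expected posterior variance of a uniform Bernoulli parameter after $m$ observations is $1/(6(m+2))$. Hence
\[
\mathbb E\big[f_t(\omega_t)-f_t(\bar y\xi)\big]=\tfrac12\mathbb E\|\omega_t-\bar y\xi\|^2
\ge\tfrac12\mathbb E\operatorname{Var}(\bar y\mid y_1,\dots,y_{t-1})=\frac1{3(t+1)}.
\]
Summing over $t\le T$ gives $4c\ge\frac13\log\frac{T+2}2\ge\frac16\log(2T)$. Consequently
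\begin{equation}\label{eq:log}
1+\log T\le\tfrac32\log(2T)\le36c.
\end{equation}

\emph{The polynomial term.} Let $n=\lfloor32c\rfloor+1$. We show that $\kappa\le n$. Together with \eqref{eq:log}, this gives $\kappa+\log T\le68c$.

Suppose that $n<\kappa$, so that $n^2(L+n)<T$ by \eqref{eq:kappa}. We build the stream from cycles. A cycle begins with $L$ rounds of $f^0$. It continues with $f^1$ for as long as $\ip{\omega_t}{\xi}\le1/2$. In the first round of this second phase with $\ip{\omega_t}{\xi}>1/2$, we give $f^{-2n}$ instead and end the cycle.

A cycle contains fewer than $n$ rounds of $f^1$. Otherwise we could give $f^1$ forever after the first $n$ of them. Let $p$ be the first round of that phase. The $L$ losses before $p$ equal $f^0$, so $G_{p,L}\le2$. Against $\xi$, each of the first $n\le T$ rounds of $I_p$ has regret at least $1/8$, and the others have nonnegative regret. This gives $R_p(T)\ge n/8>4c$, contrary to the guarantee.

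Each cycle thus lasts at most $L+n$ rounds, and $n^2$ cycles fit in the first window. After them we give $f^0$. Against the comparator $0$, a round of $f^0$ has nonnegative regret and a round of $f^1$ has regret at least $-1/2$. The last round of a cycle has regret
\[
f^{-2n}(\omega_t)-f^{-2n}(0)=\tfrac12\|\omega_t\|^2+2n\ip{\omega_t}{\xi}>n.
\]
Each cycle contributes more than $n/2$, so $R_1(T)>n^3/2$. On the other hand, $G_{1,L}\le2n+1\le3n$, and the guarantee gives $R_1(T)\le9cn^2<9n^3/32$. This contradiction proves $\kappa\le n$.
\end{proof}

\end{document}
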